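\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\OPTs}{\ensuremath{{\sf OPT}(\sigma)}}
\newcommand{\DNF}{\ensuremath{{\sf DNF}}}
\newcommand{\DWF}{\ensuremath{{\sf DWF}}}
\newcommand{\QS}{\ensuremath{{\sf QS}}}
\newcommand{\Gtt}{\ensuremath{{\cal G}_{22}}}
\newcommand{\Gt}{\ensuremath{{\cal G}_{2}}}
\newcommand{\GS}{\ensuremath{{\cal G}_{S}}}
\DeclareMathOperator{\ld}{ld}

\begin{document}
\title{Simplifying Online Bin Covering with Little Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online bin covering, items with sizes in $]0,1[$ arrive one at a time and must be assigned to bins so that as many bins as possible receive total size at least~$1$. Brodnik, Nilsson, and Vujovi\'c obtain the asymptotic competitive ratio $135/242-O(1/\log n)$ with $O(\log\log n)$ bits of advice on sequences of $n$ items. We give a short, self-contained proof of their theorem. It uses a simpler strategy, analyzed by one pigeonhole argument and one weighting argument, and it raises the constant from $135/242\approx0.5579$ to $9/16=0.5625$.
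\end{abstract}

\section{Introduction}\label{sec:intro}

Bin covering asks for a distribution of items, with sizes in $]0,1[$, over bins that maximizes the number of bins holding total size at least~$1$. Such bins are called covered. The problem is NP-hard~\cite{assmann}.

An online strategy has to commit each item to a bin without seeing the later items. Assmann~{\em et~al}.~\cite{assmann} show that {\em Dual Next Fit\/} (\DNF) is $1/2$-competitive, and by a result of Csirik and Totik~\cite{csirik} this is optimal for deterministic strategies that know nothing about the future.

Boyar~{\em et~al}.~\cite{boyar} determine how much advice from an oracle it takes to pass this barrier. On sequences of $n$ items, $o(\log\log n)$ bits do not help, whereas $O(\log\log n)$ bits give the ratio $8/15-O(1/\log n)$. Brodnik~{\em et~al}.~\cite{little} refine both the strategy and its analysis and reach $135/242-O(1/\log n)$ with advice of the same order. In earlier work~\cite{exact} they obtain the ratio $2/3$ when the advice may contain the exact size of an item, so that its length depends on how the items are encoded.

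\paragraph*{Our Results.}
We give a simpler proof of the main theorem of~\cite{little}, in the same model and with a slightly better constant. For arbitrary real item sizes in $]0,1[$, our strategy reads $O(\log\log n)$ bits of advice and has asymptotic competitive ratio at least $9/16-O(1/\log n)$. The proof consists of two short independent lemmas and a count of the covered bins. It assumes no result from earlier papers.

\section{Preliminaries}\label{sec:prel}

The input is a sequence $\sigma$ of $n$ items. We use the same symbol for an item and its size, and write $\ld(A)$ for the {\em load}, or total size, of a set $A$ of items. We fix an optimal covering \OPTs\ and let $N=|\OPTs|$ be its number of covered bins. A strategy has {\em asymptotic competitive ratio\/} at least $R$ if it covers at least $R\cdot N-C$ bins on every input, for some constant~$C$.

Following~\cite{little}, we call an item a {\em 2-item\/} if its size is at least $1/2$ and {\em small\/} otherwise. The covered bins of \OPTs\ that hold no 2-item, exactly one, and at least two form the groups \GS, \Gt, and \Gtt, respectively. Any two 2-items cover a bin, so the number $T_2$ of 2-items in $\sigma$ satisfies
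\begin{equation}\label{eq:T}
2|\Gtt|+|\Gt|\ \leq\ T_2\ \leq\ 2N+1.
\end{equation}

The strategy \DNF\ fills one bin until it is covered and then moves on to a new bin. If the items of a set $A$ have size less than $\alpha$, then \DNF\ gives each covered bin a load below $1+\alpha$ and leaves a load below $1$ unused. The number of bins it covers is therefore
\begin{equation}\label{eq:dnf}
|\DNF(A)|\ >\ \frac{\ld(A)-1}{1+\alpha}.
\end{equation}
Taking $A=\sigma$ and $\alpha=1$ shows that $\ld(\sigma)<2N+1$.

We work in the {\em advice-on-tape\/} model~\cite{tape}. An oracle that knows $\sigma$ prepares a tape, and the strategy is charged for the bits it reads. With a self-delimiting code, an integer $x\geq0$ costs $O(\log(x+2))$ bits.

\paragraph*{Approximating the Advice Values.}
Let $q\geq2$ be an integer, let $\epsilon=1/q$, and let the {\em unit\/} $u$ be the least of $1,2,4,8,\ldots$ that is at least $\epsilon N$. Then
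\begin{equation}\label{eq:u}
\max\{1,\epsilon N\}\ \leq\ u\ \leq\ 2\epsilon N+1.
\end{equation}
The oracle first writes $q$ and $\log_2u$, using $O(\log q+\log\log n)$ bits. After that, a nonnegative multiple of $u$ of magnitude $O(N+u)$ costs only $O(\log q)$ bits, because $N\leq qu$. So does a multiple of $\epsilon$ in~$[0,1]$.

\section{The Previous Strategies and Their Simplification}\label{sec:previous}

Pairing up all the 2-items recovers only half a bin for each bin of~\Gt. Boyar~{\em et~al}.~\cite{boyar} do better by setting aside $m$ {\em reserved bins}. Each of these receives a load of at least some value $d$ in small items, so that one {\em good\/} 2-item, of size at least $1-d$, suffices to cover it. The loads are balanced by {\em Dual Worst Fit\/} (\DWF), which always chooses a least loaded bin. This consumes the small items of about $2m$ bins of \Gt, and Brodnik~{\em et~al}.~\cite{little} accordingly take the $|\Gt|-2m$ largest items to be good and optimize over~$m$. We keep this framework. Its difficulty is that the advice is too short to specify $d$ exactly, so the strategy can recognize neither a good item nor a sufficiently filled bin.

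For the 2-items, both papers send a block of consecutive 2-items to the reserved bins, leave the largest ones alone, and pair the others with later arrivals. Near the end of the input there may be too few later arrivals. To deal with this, the proof in~\cite{little} uses four blocks, cuts the last one into three chunks, and balances four cases and two kinds of target covering. We instead send {\em every fourth\/} 2-item to the reserved bins. The very next 2-item is then always free to act as a partner, and the end of the input leaves at most two items stranded. Diverting a fixed fraction of a size class by a counter is familiar from online bin packing~\cite{yao}, and picking the best offset is the usual shifting argument~\cite{shifting}.

For the small items, both papers distinguish black and white items by comparing them with an approximation of $d$, and give each color its own bins and its own analysis. We instead select roughly the smallest items, up to a prescribed load, and place all of them by \DWF. The selection rule adapts the one that~\cite{boyar} applies to black items, with a load in place of a count. Our strategy is not given $d$, even approximately.

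\section{The Simplified Strategy and Its Analysis}\label{sec:strategy}

We call the strategy {\em Quarter Sampling\/} (\QS). Besides $q$ and $u$, its advice consists of integers $m,k\geq0$, an offset $r\in\{0,1,2,3\}$, a threshold $\theta$, and a budget~$B$. It opens $m$ reserved bins. The {\em small load\/} of such a bin is the load of its small items, and the bin is {\em single\/} while it holds exactly one 2-item. Equal 2-items are ranked by order of arrival. Each item $v$ is handled as follows, regardless of which reserved bins are already covered.

\begin{description}
\item[if $v$ is the $i^{\rm th}$ 2-item,] apply the first rule that fits.
\begin{enumerate}
\item If $i\equiv r\pmod 4$, call $v$ a {\em candidate\/} and put it in a reserved bin that has no 2-item.
\item If more than $k$ reserved bins are single, put $v$ in the single bin with the smallest 2-item.
\item Otherwise, pack $v$ by \DNF\ in separate bins used only for 2-items.
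\end{enumerate}
\item[if $v$ is small,] {\em select\/} it if $v\leq\theta$, or if $v\in\ ]\theta,\theta+\epsilon]$ and the items selected earlier from this interval have load less than~$B$. Put a selected item in a reserved bin of least small load. Pack an unselected item by \DNF\ in separate bins used only for small items.
\end{description}

The placement of one item type never depends on the other, so we analyze the two types separately. In both lemmas $d>0$ is arbitrary, and a 2-item is good if its size is at least $1-d$.

\subsection{Placing the 2-items}\label{sec:2items}

\begin{lemma}\label{lem:large}
Suppose that $4m\geq T_2$ and that $\sigma$ has at least $4k$ good items. For some offset $r$, the strategy ends with $k$ good items in single bins, and all but at most two of the other $T_2-k$ 2-items lie two to a bin.
\end{lemma}
\begin{proof}
There are at most $\lceil T_2/4\rceil\leq m$ candidates, so Rule~1 always finds a bin. By the pigeonhole principle, some offset $r$ gives at least $k$ good candidates. For this offset the $k$ largest candidates are good. None of them ever gets a partner, since Rule~2 chooses the smallest of more than $k$ candidates.

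Only a candidate can raise the number of single bins to $k+1$. The next 2-item, if there is one, is not a candidate and brings the number back to~$k$. Hence, apart from the $k$ largest candidates, the only unpaired 2-items at the end are at most one in a single bin and at most one in the last bin of Rule~3.
\qed
\end{proof}

\subsection{Placing the Small Items}\label{sec:small}

The next lemma turns $2m$ sets of load at least $d$ into $m$ bins of small load at least~$d$. The factor two is the one from~\cite{boyar}. We derive it by the standard device of truncating sizes at the target value.

\begin{lemma}\label{lem:small}
Let $m\geq1$, and let $A_1,\ldots,A_{2m}$ be disjoint sets of small items, each of load at least~$d$. Put $V=\sum_i\ld(A_i)+2m\epsilon$. There are a multiple $\theta\in[0,1]$ of $\epsilon$ and a multiple $B\in[0,V+u]$ of $u$ for which the selected items have load less than $V+u+1/2$ and every reserved bin ends with small load at least~$d$.
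\end{lemma}
\begin{proof}
Let $S(x)$ be the load of the small items of size at most~$x$. Let $\theta$ be the largest multiple of $\epsilon$ in $[0,1]$ with $S(\theta)\leq V$, and let $B$ be $V-S(\theta)$ rounded up to a multiple of~$u$. The set $E$ of selected items has load less than $S(\theta)+B+1/2<V+u+1/2$. Moreover,
\begin{equation}\label{eq:E}
\text{$E$ contains all small items}\qquad\text{or}\qquad\ld(E)\geq V.
\end{equation}
Indeed, the first alternative holds if $\theta=1$. If $\theta<1$, then either the budget is used up and $\ld(E)\geq S(\theta)+B\geq V$, or $\ld(E)=S(\theta+\epsilon)>V$.

Give each item $v$ the {\em weight\/} $\min\{v,d\}$. We claim that $E$ weighs at least $2md$. Every $A_i$ weighs at least $d$, since either it has an item of weight $d$ or its weight equals its load. Let $j$ of the sets $A_i$ fail to be contained in $E$, and let $E'$ be what remains of $E$ after the other $2m-j$ sets are removed. It suffices to show that $E'$ weighs at least $jd$, so assume $j>0$. Put $M=\max\{d,\theta+\epsilon\}$. Each of the $j$ sets has an unselected item and thus load at least $\max\{d,\theta\}\geq M-\epsilon$. Since $\ld(E)\geq V$ by~(\ref{eq:E}),
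$$
\ld(E')\ \geq\ j(M-\epsilon)+2m\epsilon\ \geq\ jM.
$$
An item $v\in E'$ weighs at least $vd/M$, because $v\leq M$ and $d\leq M$. Hence $E'$ weighs at least $jd$, and the claim follows.

Suppose now that some reserved bin ends with small load below~$d$. Then every selected item was put in a bin whose small load was below $d$ at the time. So in each reserved bin the last small item weighs at most $d$ and the earlier ones together weigh less than~$d$. This makes the weight of $E$ less than $2md$, a contradiction.
\qed
\end{proof}

\noindent
It remains to choose $m$, $k$, and $d$ and to count the covered bins.

\begin{theorem}\label{thm:main}
For every integer $q\geq2$ and every sequence $\sigma$ of $n$ items with sizes in $]0,1[$, there is advice of $O(\log q+\log\log n)$ bits with which \QS\ covers at least
$$
\left(\frac{9}{16}-\frac{12}{q}\right)\cdot|\OPTs|-6
$$
bins. In particular, with $O(\log\log n)$ bits of advice, \QS\ has asymptotic competitive ratio at least $9/16-O(1/\log n)$, and hence at least $135/242-O(1/\log n)$.
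\end{theorem}
\begin{proof}
Let $m$ be $T_2/4$ rounded up to a multiple of~$u$. By~(\ref{eq:T}) and~(\ref{eq:u}), we have $2m\epsilon\leq\epsilon(N+1/2+2u)\leq7u/2$.

Suppose first that $|\Gt|>2m$, which implies $T_2\geq1$ and $m\geq1$. Take the $2m$ bins of \Gt\ with the smallest 2-items. Let $A_1,\ldots,A_{2m}$ be their sets of small items and let $1-d$ be the size of the largest of their 2-items. Each $A_i$ has load at least $d>0$, and the other $|\Gt|-2m$ bins of \Gt\ hold good items. Let $k$ be $(|\Gt|-2m)/4$ rounded down to a multiple of $u$, and take $r$, $\theta$, and $B$ from Lemmas~\ref{lem:large} and~\ref{lem:small}. The $k$ single bins with good items are then covered. The small items have load at least $|\GS|+\sum_i\ld(A_i)$ in total, so the unselected ones have load at least $|\GS|-2m\epsilon-u-1/2\geq|\GS|-5u$.

If instead $|\Gt|\leq2m$, take $k=\theta=B=0$. Then Lemma~\ref{lem:large} still supplies an offset, and no small item is selected.

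Either way, the unselected small items have load at least $|\GS|-5u$, and
$$
k\ \geq\ \frac{|\Gt|-2m}{4}-u\ \geq\ \frac{|\Gt|}{4}-\frac{T_2}{8}-\frac{3u}{2}.
$$
We add up the $k$ covered single bins, the pairs of Lemma~\ref{lem:large}, and the bins of unselected items, the last by~(\ref{eq:dnf}) with $\alpha=1/2$. Using $u\geq1$ and~(\ref{eq:T}), we get
\begin{align*}
|\QS(\sigma)|
&\ \geq\ k+\frac{T_2-k-2}{2}+\frac{2}{3}\big(|\GS|-5u-1\big)\\
&\ \geq\ \frac{7}{16}T_2+\frac{1}{8}|\Gt|+\frac{2}{3}|\GS|-6u\\
&\ \geq\ \frac{7}{8}|\Gtt|+\frac{9}{16}|\Gt|+\frac{2}{3}|\GS|-6u
\ \geq\ \frac{9}{16}N-6u.
\end{align*}
The stated bound follows, since $6u\leq12N/q+6$ by~(\ref{eq:u}).

The values $m$, $k$, and $B$ are multiples of $u$ of magnitude $O(N+u)$; for $B$ this uses $\sum_i\ld(A_i)\leq\ld(\sigma)<2N+1$. The threshold $\theta$ is a multiple of $\epsilon$ in $[0,1]$, and $r$ takes two bits. By Section~\ref{sec:prel}, the advice has $O(\log q+\log\log n)$ bits. The last assertion follows when the oracle chooses $q=\max\{2,\lceil\log_2 n\rceil\}$.
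\qed
\end{proof}

\section{Conclusions}

Spreading the candidates evenly over the 2-items and treating all small items by one rule gives a short proof of the theorem of Brodnik~{\em et~al}.~\cite{little}, with $9/16$ in place of $135/242$. As the two constants differ by $9/1936$, the fixed choice $q=2^{12}$ in Theorem~\ref{thm:main} already gives a ratio above $135/242$ with no $O(1/\log n)$ term. The best ratio attainable with $O(\log\log n)$ bits of advice remains to be determined.

\end{document}
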